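# A Short Proof of Exponential Mixing for Nonlinear Functional Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Terada proved exponential β-mixing for stationary functional autoregressions with Gaussian innovations of covariance $Q$ and autoregressive operator $Q\circ m_0$, where $m_0$ grows at most linearly with slope less than $1/\|Q\|_{\rm op}$. Their proof invokes Harris' theorem in the form due to Hairer and Mattingly. We give a short self-contained proof, in which Doeblin's argument is run directly on the laws whose first moment is below a fixed level. It gives explicit constants and does not need $Q$ to have dense range. It also covers nonstationary processes whose initial value has a finite moment of some positive order, a condition that cannot be removed.

## 1 Introduction

Curves and spatial fields recorded over time are often modelled by the nonlinear functional autoregressive (NFAR) model

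$$X_{t+1}=\Psi_0(X_t)+\xi_t,\qquad t\in\mathbb N, \tag{1.1}$$

on a Hilbert space $\mathcal H$ such as $L^2([0,1]^d)$. Statistical guarantees for estimators of $\Psi_0$ commonly assume that this process is mixing. Examples are the results of Zhu and Politis (2017) [6] for kernel estimators and of Suzuki and Terada [4, 5] for operator learning. The assumption needs proof, because in infinite dimensions the transition laws from two different points may be mutually singular.

The main theorem of Suzuki and Terada [4, Theorem 3.1] supplies this proof for Gaussian noise with covariance $Q$ and $\Psi_0=Q\circ m_0$, under a growth bound on $m_0$. In the full version [5], they use the Gaussian density ratio and the theorem of Hairer and Mattingly (2011) [2] to obtain exponential ergodicity. They then deduce mixing of the stationary process.

Much of the work thus lies in [2]. That proof introduces a family of weighted norms, relates them to Lipschitz seminorms, and tunes the weight to obtain contraction in each of two regions. The simplest alternative we know is due to Cañizo and Mischler (2021) [1, Lemma 3.1 and the second proof of Theorem 3.2]. They first obtain a local contraction for signed measures from the Hahn–Jordan decomposition. They then distinguish measures of small and large relative moment, and control two norms together through the eigenvalues of a $2\times2$ matrix.

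We show that the large-moment case can be avoided altogether. If one cancels all the mass that two laws share, the normalized remainders may have large moments. If one cancels only a small fixed fraction, the drift pays for the normalization, and the remainders obey the same moment bound as the original laws. The step can then be repeated unchanged. Our proof of mixing therefore needs no weighted norm, case distinction, system of recursions, or invariant measure.

The ingredients have precedents. Subtracting a common component is Doeblin's argument (see [1, Section 2]), and Markov's inequality is used as in [1, Lemma 3.1]. The Gaussian density ratio and the growth bound are also the inputs of [5]. Keeping the remainder in a fixed class, and reaching general data by scaling, are devices from coupling arguments for expanding maps. See Korepanov, Kosloff and Melbourne (2019) [3], where the class consists of densities with Hölder logarithm. Our contribution is to use these devices, with a class defined by one moment bound, in place of Harris' theorem.

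Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. The learning bounds in [4, 5] take mixing as a hypothesis, and we do not revisit them.

## 2 Notation and assumption

Let $\mathcal H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\Psi_0:\mathcal H\to\mathcal H$ be Borel measurable. Let $Q$ be a self-adjoint, nonnegative, trace-class operator. We write $\mathcal N(z,Q)$ for the Gaussian law with mean $z$ and covariance $Q$, and put

$$G:=\mathcal N(0,Q),\qquad P(x,\cdot):=\mathcal N(\Psi_0(x),Q),\qquad V(x):=\|x\|.$$

For a measure $\mu$ and a function $h$, we write $\mu(h):=\int h\,d\mu$, $\ \mu P:=\int P(x,\cdot)\,\mu(dx)$ and $Ph(x):=\int h(y)\,P(x,dy)$. The total variation distance between probability measures is

$$d_{\rm TV}(\mu,\tilde\mu):=\sup_{0\le h\le1}|\mu(h)-\tilde\mu(h)|\le1,$$

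where $h$ ranges over Borel functions. With $\mathcal F_k^\infty:=\sigma(X_k,X_{k+1},\dots)$ and regular conditional probabilities, the mixing coefficients are

$$\beta(j):=\sup_{n\in\mathbb N}\mathbb E\Big[\sup_{B\in\mathcal F_{n+j}^\infty}\big|\mathbb P(B)-\mathbb P(B\mid X_1,\dots,X_n)\big|\Big].$$

The process is *exponentially β-mixing* if $\beta(j)\le C_1e^{-C_2j}$ for some $C_1,C_2>0$ and all $j\in\mathbb N$.

## 3 Main results

The following two assumptions are taken from [4, 5]. The further assumption made there, that $\overline{\mathrm{Im}(Q)}=\mathcal H$, will not be needed.

**Assumption 3.1.** Each $\xi_t$ has law $G$ and is independent of $(X_1,\dots,X_t)$.

**Assumption 3.2.** We have $\Psi_0=Q\circ m_0$, where $\|m_0(x)\|\le c_1\|x\|+c_2$ on $\mathcal H$ for some $c_1,c_2>0$ with $c_1\|Q\|_{\rm op}<1$.

Assumption 3.1 makes $\{X_t\}$ a Markov chain with kernel $P$. Its indexing follows [5, Section 2.2]; see Remark 3.1. Our constants are

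$$a:=c_1\|Q\|_{\rm op}<1,\qquad b:=c_2\|Q\|_{\rm op}+\mathbb E\|\xi_1\|,\qquad M:=1+\frac b{1-a}.$$

They are finite because $\mathbb E\|\xi_1\|^2=\operatorname{tr}Q$.

### 3.1 Exponential mixing

**Theorem 3.1 (Exponential mixing).** Under Assumptions 3.1 and 3.2, there is a constant $\rho\in(0,1)$, depending only on $c_1,c_2,Q$, such that the following hold for all $j\in\mathbb N$.

1. If $\{X_t\}$ is stationary, then $\beta(j)\le2M\rho^j$.
2. For any law of $X_1$, we have $\beta(j)\le2\,\mathbb E\min\{1,\rho^j(M+\|X_1\|)\}$.

In particular, $\{X_t\}$ is exponentially β-mixing if it is stationary, or if $\mathbb E\|X_1\|^s<\infty$ for some $s>0$.

The statement in [4] leaves the initial law unspecified, while [5, Corollary 3.2] assumes stationarity. Thus part 1 is the theorem of Suzuki and Terada. The next example shows that Theorem 3.1 covers every initial law for which the conclusion holds throughout the model class.

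**Example 3.1.** Let $Q\ne0$, let $e$ be a unit eigenvector for the eigenvalue $\|Q\|_{\rm op}$, and let $\Psi_0(x)=\frac12\|x\|e$. Assumption 3.2 holds with $m_0=\Psi_0/\|Q\|_{\rm op}$ and $a=1/2$. Under Assumption 3.1, this process is exponentially β-mixing only if $\mathbb E\|X_1\|^s<\infty$ for some $s>0$. This is verified in Section 4.4.

**Remark 3.1.** In [4], independence of $\xi_t$ is stated with respect to $X_1,\dots,X_{t-1}$. It must be read as including $X_t$, as in [5]. To see this, take $\Psi_0=0$, $Q\neq0$, a unit vector $e$, and a fair sign $S$ independent of i.i.d. $Z_k\sim G$. Set $X_1=Se$, $X_{2k}=Z_k$ and $X_{2k+1}=SZ_k$. Then $\xi_t=X_{t+1}$ has law $G$ and is independent of $(X_1,\dots,X_{t-1})$. However, every future σ-field determines $S$ almost surely, so $\beta(j)\ge1/2$.

### 3.2 Exponential ergodicity

The same argument also recovers [5, Theorem 3.1], although our proof of mixing does not use it.

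**Theorem 3.2 (Exponential ergodicity).** Under Assumption 3.2, the kernel $P$ has a unique invariant probability measure $\pi$. With $\rho$ as in Theorem 3.1,

$$d_{\rm TV}\big(P^j(x,\cdot),\pi\big)\le\rho^j(2+\|x\|),\qquad x\in\mathcal H,\ j\in\mathbb N.$$

## 4 Proofs of the main results

### 4.1 Doeblin's argument under a moment bound

We use two facts about the model. First, the triangle inequality gives

$$PV\le aV+b. \tag{4.1}$$

Second, the Cameron–Martin formula states that, for $g\in\mathcal H$,

$$\mathcal N(Qg,Q)(dy)=\exp\big(\langle g,y\rangle-\tfrac12\langle Qg,g\rangle\big)\,G(dy). \tag{4.2}$$

Indeed, $(\langle g,y\rangle,\langle u,y\rangle)$ is bivariate normal under $G$, so both sides have the characteristic functional $u\mapsto\exp(i\langle Qg,u\rangle-\frac12\langle Qu,u\rangle)$.

Let $\mathcal M$ be the set of probability measures $\mu$ on $\mathcal H$ with $\mu(V)\le M$.

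**Lemma 4.1.** Under Assumption 3.2, there are $\varepsilon\in(0,1)$ and a probability measure $\nu$ such that every $\mu\in\mathcal M$ satisfies

$$\mu P=\varepsilon\nu+(1-\varepsilon)\mu'\qquad\text{for some }\mu'\in\mathcal M.$$

*Proof.* Let $K:=\{x:\|x\|\le2M\}$. Markov's inequality gives $\mu(K)\ge1/2$ for every $\mu\in\mathcal M$, including $\mu=G$. On $K$ we have $\|m_0\|\le L:=2c_1M+c_2$. Hence, for $x,y\in K$, the density in (4.2) with $g=m_0(x)$ is at least

$$\kappa:=\exp\big(-2ML-\tfrac12\|Q\|_{\rm op}L^2\big).$$

With $\nu:=G(\cdot\mid K)$, it follows that for $\mu\in\mathcal M$ and every Borel set $A$,

$$\mu P(A)\ge\mu(K)\,\kappa\,G(A\cap K)\ge\tfrac\kappa4\,\nu(A).$$

Put $\varepsilon:=\min\{\kappa/4,\,(1-a)/M\}$. Then $\mu':=(\mu P-\varepsilon\nu)/(1-\varepsilon)$ is a probability measure, and (4.1) gives

$$\mu'(V)\le\frac{aM+b}{1-\varepsilon}=\frac{M-(1-a)}{1-\varepsilon}\le M.\qquad\square$$

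Set $\rho:=1-\varepsilon$. For $\mu,\tilde\mu\in\mathcal M$, the lemma gives $(\mu-\tilde\mu)P=\rho(\mu'-\tilde\mu')$, with $\mu',\tilde\mu'$ again in $\mathcal M$. By induction, $(\mu-\tilde\mu)P^j$ is $\rho^j$ times a difference of two members of $\mathcal M$. Therefore

$$d_{\rm TV}(\mu P^j,\tilde\mu P^j)\le\rho^j,\qquad\mu,\tilde\mu\in\mathcal M. \tag{4.3}$$

For any $x\in\mathcal H$, apply this to $\tilde\mu=\delta_0$ and $\mu=w\delta_x+(1-w)\delta_0$, where $w:=1/(1+\|x\|)$. Here $\mu(V)\le1\le M$ and $\mu-\tilde\mu=w(\delta_x-\delta_0)$, so

$$d_{\rm TV}\big(P^j(x,\cdot),P^j(0,\cdot)\big)\le D_j(x):=\min\{1,\rho^j(1+\|x\|)\}. \tag{4.4}$$

### 4.2 Proof of Theorem 3.1

Let $B\in\mathcal F_{n+j}^\infty$. By the Markov property, $\mathbb P(B\mid X_1,\dots,X_{n+j})=h(X_{n+j})$ for a Borel function $0\le h\le1$. Thus $\mathbb P(B\mid X_1,\dots,X_n)=P^jh(X_n)$ and $\mathbb P(B)=\mathbb E[P^jh(X_n)]$. By (4.4), these differ from the number $P^jh(0)$ by at most $D_j(X_n)$ and $\mathbb E D_j(X_n)$, respectively. Neither bound depends on $B$, so

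$$\beta(j)\le2\sup_{n}\mathbb E D_j(X_n). \tag{4.5}$$

Iterating (4.1) gives $1+\mathbb E[\|X_n\|\mid X_1]\le M+a^{n-1}\|X_1\|$. Since $z\mapsto\min\{1,z\}$ is concave and nondecreasing, Jensen's inequality yields

$$\mathbb E D_j(X_n)\le\mathbb E\min\{1,\rho^j(M+a^{n-1}\|X_1\|)\}. \tag{4.6}$$

Together with (4.5), this proves part 2. In the stationary case, the left side of (4.6) does not depend on $n$. Letting $n\to\infty$, bounded convergence shows that it is at most $M\rho^j$, which proves part 1.

Finally, if $\mathbb E\|X_1\|^s<\infty$, we may take $s\le1$. Then $\min\{1,z\}\le z^s$ for $z\ge0$, and part 2 gives $\beta(j)\le2\,\mathbb E[(M+\|X_1\|)^s]\,\rho^{sj}$. $\square$

### 4.3 Proof of Theorem 3.2

By (4.1), $\delta_0P^k\in\mathcal M$ for every $k$, so (4.3) gives $d_{\rm TV}(\delta_0P^j,\delta_0P^{j+k})\le\rho^j$. By completeness, $\delta_0P^j$ converges in total variation to a probability measure $\pi$, and $d_{\rm TV}(\delta_0P^j,\pi)\le\rho^j$. The limit is invariant because $P$ does not increase $d_{\rm TV}$. Adding (4.4) gives the stated bound.

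If $\pi'$ is any invariant probability measure, then $\pi'(A)=\int P^j(x,A)\,\pi'(dx)\to\pi(A)$ for every Borel set $A$, by bounded convergence. Hence $\pi'=\pi$. $\square$

### 4.4 Verification of Example 3.1

Since $\|\Psi_0(x)\|=\|x\|/2$, induction gives

$$\big|\,\|X_{j+1}\|-2^{-j}\|X_1\|\,\big|\le S_j:=\sum_{t=1}^j2^{t-j}\|\xi_t\|.$$

Put $r:=16\,\mathbb E\|\xi_1\|$ and $B_j:=\{\|X_{j+1}\|>2r\}$. Markov's inequality gives $\mathbb P(S_j>r\mid X_1)\le1/8$. Hence, for large $j$,

$$\mathbb P(B_j)\le\mathbb P(\|X_1\|>2^jr)+\tfrac18\le\tfrac38.$$

On the event $\{\|X_1\|>3r2^j\}$, however, $\mathbb P(B_j\mid X_1)\ge7/8$. Taking $n=1$ in the definition of $\beta(j)$, we obtain

$$\beta(j)\ge\tfrac12\,\mathbb P(\|X_1\|>3r2^j)\qquad\text{for large }j.$$

If $\beta(j)\le C_1e^{-C_2j}$, it follows that $\mathbb P(\|X_1\|>z)=O(z^{-C_2/\log2})$ as $z\to\infty$. Thus $\mathbb E\|X_1\|^s<\infty$ for $0<s<C_2/\log2$. $\square$
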